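# Sets of Programs with Bounded Spare Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Nagy, Reps and D'Antoni showed that a compositional semantics for sets of deterministic while programs must track arbitrarily long vectors of executions. Their proof uses a fresh integer variable. We determine what must be tracked when the variables are fixed and the only extra storage is a flag with $m$ values, where $m=1$ means no extra storage.

For single-input properties, sets of statements then need no vectors. It is enough to record which finite sets of states are mapped bijectively onto which, and the rule for loops becomes one conservation equation. We identify the coarsest compositional semantics for every $m$. On statements that do not use the flag, these semantics form a strict hierarchy whose limit is the vector-state semantics. A vector of $k$ executions with distinct outputs is visible at level $m$ exactly when $k<2^m$.

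For flag-free reversible statements on $n$ states, the height of the order of denotations equals the number of partial permutations of $n$ points with no decreasing subsequence of length $2^m$. For arbitrary flag-free statements on $n$ states, an optimal denotation takes $2^{(1+o(1))\,n\min(2m,\log_2 n)}$ bits, whether or not divergence is observed.

## 1 Introduction

This paper asks how the information needed to verify a set of programs depends on the storage available to the surrounding code.

**Example 1 (Impersonating skip).** Let $\mathit{Swap}_N$ be the set of loop-free statements that exchange two of the values $1,\dots,N$ of `x` and leave all other values alone, one statement for each pair. Take a program with one hole, and let the hole range over $\mathit{Swap}_N$. Can adding `x := x` to the set create a new input-output pair?

With a spare integer variable it can, because the program can call the hole on $1,\dots,N$ and check each answer. With no spare storage it cannot, once $N\ge3$. With a spare four-bit flag, it can for $N=65{,}536$ and cannot for $N=65{,}537$.

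*Vectors and fresh variables.* Kim et al. [1] study denotational semantics for sets of programs, such as the search space of a synthesis problem. The simplest one, the *program-agnostic* semantics, collects the input-output pairs of all programs in the set. They show that it is not compositional for loops. They also show that its coarsest compositional refinement is the *vector-state* semantics, which records how a single member of the set acts on each finite vector of inputs.

Their minimality proof places the set inside a loop that walks along a vector. The loop keeps its position in a variable that the set does not mention. This is legitimate when one semantics must serve all sets of variables at once. A given verification problem, however, has one grammar and finitely many variables, and the nonterminals may use all of them. This suggests the following objective.

> *Find the coarsest compositional refinement of the program-agnostic semantics when the **variables are fixed** and the **spare storage is bounded**, and determine how it grows with that storage.*

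*Forgetting which input goes to which output.* Suppose that a loop body maps a finite set $T$ bijectively onto a set $T'$. If we permute the matching between $T$ and $T'$, the loop's trace is cut and spliced, and some pieces may close into cycles. The piece that starts at the initial state still has only one place to end. So the matching, which is what a vector records, is not needed. Kapoutsis [4] used this counting argument for two-way automata, and we borrow his word *frontier* for such a pair of sets.

*Spare storage is exponentially effective.* One might expect a flag with $m$ values to act as a counter that checks $m$ entries of a vector. It can check $2^m-1$ entries if their outputs are distinct, and no more. The same number then controls the exact height of the semantics on reversible programs.

*Contributions.* All results concern the deterministic language of [1], with finitely many variables and an $m$-valued flag.

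- We define a *frontier semantics* and prove that it is compositional (§4).
- We define a *test semantics* and prove that it is the coarsest compositional refinement of the program-agnostic semantics (§5).
- For flag-free statements, we determine which injective vectors are visible with an $m$-valued flag. We obtain a strict hierarchy that converges to the vector-state semantics (§6.2).
- For flag-free statements on $n$ states, we compute the height of the semantics exactly when the statements are reversible or $m=1$. In general we compute the size of a denotation to first order in the exponent, also when divergence is observed (§6.3, §6.4).
- We derive a sound and relatively complete proof method whose While rule mentions no traces (§7).

§2 gives a case study and §3 fixes definitions. §8 discusses related work. The longer proofs are in Appendix A.

## 2 From Loops to Frontiers and Back

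Consider the opening example of [1]:

$$W ::= \mathsf{while}\ x<E\ \mathsf{do}\ x:=x+1,\qquad E::=0\mid E+2 .$$

We want to show that every loop in $W$, started at $x=0$, can only end at an even value $y$.

Let $T$ be the set of values at which the loop body starts, and let $T'$ be the set of values at which it finishes. Every value at the loop head arrives once and leaves once, so

$$\{0\}\uplus T' = T\uplus\{y\}.$$

About the body, we need only that $T'=T+1$ as sets. About the guards, we need only that some even $c$ satisfies $t<c\le y$ for all $t\in T$. The equation puts $y$ in $\{0\}\cup T'$. So either $y=0$, or $y-1\in T$ and hence $y=c$.

The argument never orders $T$, and never says which element of $T'$ came from which element of $T$. Theorem 1 shows that this style of reasoning loses nothing, for any grammar.

## 3 Semantics of Sets of Programs over Fixed Variables

### 3.1 Programs

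The language of [1] has:

- integer expressions, built from variables, $0$, $1$, $+$ and $-$;
- guards, built from truth values, $\neg$, $\wedge$, $<$ and $==$;
- statements, built from assignment, sequencing, conditionals and while loops.

Fix a finite nonempty set $V$ of variables and an integer $m\ge1$, and write $[m]=\{1,\dots,m\}$. The language $L_m$ allows only the variables in $V$. It adds a *flag* $z$ ranging over $[m]$, with statements $z:=\mu$ and guards $z==\mu$ for constants $\mu\in[m]$. Thus $L_1$ is just the language of [1] over $V$.

A *store* is an element of $D=\mathbb Z^V$, and a *state* is an element of $\Sigma=D\times[m]$. A statement $s$ denotes a partial function $[\![s]\!]:\Sigma\rightharpoonup\Sigma$. Integer expressions and guards, together called *expressions*, denote total functions on $\Sigma$.

A *flag-free* statement denotes $g\times\mathrm{id}$ for some $g:D\rightharpoonup D$. We then call $g$ its *store map*.

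For each state $\sigma$ there are a statement $\mathsf{set}\ \sigma$ that produces it and a guard $\mathsf{is}\ \sigma$ that recognizes it. So every finite partial map $p$ on states is denoted by a statement $\mathsf{table}(p)$, a chain of conditionals whose last branch diverges. Likewise, every finite partial map on stores is the store map of a flag-free table.

### 3.2 Granularity and compositionality

We follow [1]. A *semantics* assigns an object to every set of programs of one sort. We write $\mathcal A\preceq\mathcal B$, and call $\mathcal A$ *coarser* than $\mathcal B$, if $\mathcal B(C)=\mathcal B(C')$ implies $\mathcal A(C)=\mathcal A(C')$.

Constructors act on sets elementwise. A semantics is *compositional* if the denotations of $C\cup C'$ and of $\alpha(C_1,\dots,C_k)$, for each constructor $\alpha$, are determined by the denotations of the arguments. A *context* $K$ is a statement with exactly one hole. If $\mathcal A$ is compositional, then $\mathcal A(C)$ determines $\mathcal A(K[C])$.

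Up to granularity, the two main semantics of [1] are

$$\mathsf{Ag}(C)=\bigcup_{c\in C}[\![c]\!],\qquad \mathsf{Vec}(C)=\{p\ \text{finite}\mid p\subseteq[\![c]\!]\text{ for some }c\in C\},$$

where functions are identified with their graphs. For flag-free sets we read $\mathsf{Vec}$ on store maps, which carries the same information.

In [1], each denotation also lists the variables that occur in the set. We omit this component because $V$ is fixed. Our lower bounds use only contexts and finite sets, so they also apply when compositionality is required only for sets defined by regular tree grammars.

## 4 Compositionality of the Frontier Semantics

**Definition (Frontier semantics).** A *frontier* of a statement $s$ is a pair $(X,Y)$ of finite sets of states such that $[\![s]\!]$ is defined on $X$ and maps it bijectively onto $Y$. For a set $S$ of statements, $\mathsf{Fr}(S)$ is the set of frontiers of its members. On sets of expressions, $\mathsf{Fr}=\mathsf{Vec}$.

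Note that $(\emptyset,\emptyset)\in\mathsf{Fr}(S)$ exactly when $S$ is nonempty. A set $B$ of guards *splits* $(X_1,X_2)$ if some $b\in B$ is true on all of $X_1$ and false on all of $X_2$. For finite sets, this is determined by $\mathsf{Fr}(B)$. Writing $\uplus$ includes the assertion that the union is disjoint.

**Theorem 1 (Compositionality of $\mathsf{Fr}$).** *$\mathsf{Fr}$ is compositional, and $\mathsf{Ag}\preceq\mathsf{Fr}\preceq\mathsf{Vec}$. In particular, $(X,Y)\in\mathsf{Fr}(\mathsf{while}\ B\ \mathsf{do}\ S)$ if and only if there is $(T,T')\in\mathsf{Fr}(S)$ such that*

$$B\text{ splits }(T,Y)\qquad\text{and}\qquad X\uplus T'=T\uplus Y.\tag{1}$$

*Proof.* The singleton frontiers give $\mathsf{Ag}$, and $\mathsf{Vec}$ determines all frontiers. The constructors other than while satisfy the following rules.

- $\mathsf{Fr}$ maps unions to unions. Operators on expressions act pointwise on finite maps with a common domain.
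- $(X,Y)\in\mathsf{Fr}(x:=E)$ iff, for some $p\in\mathsf{Fr}(E)$ with domain $X$, the map $\sigma\mapsto\sigma[x\mapsto p(\sigma)]$ is a bijection from $X$ to $Y$.
- $\mathsf{Fr}(S_1;S_2)$ is the relational composite of $\mathsf{Fr}(S_1)$ and $\mathsf{Fr}(S_2)$. This holds because a composite that is injective on $X$ has a first factor injective on $X$ and a second factor injective on the image.
- $(X,Y)\in\mathsf{Fr}(\mathsf{if}\ B\ \mathsf{then}\ S_1\ \mathsf{else}\ S_2)$ iff $X=X_1\uplus X_2$ and $Y=Y_1\uplus Y_2$, where $B$ splits $(X_1,X_2)$ and $(X_i,Y_i)\in\mathsf{Fr}(S_i)$ for $i=1,2$.

Suppose that $\mathsf{while}\ b\ \mathsf{do}\ s$ has frontier $(X,Y)$. For each $\sigma\in X$, list the states at which the execution from $\sigma$ evaluates $b$. No list repeats a state, because the execution terminates. No two lists share a state, because they end in different states.

Let $T$ contain the non-final entries of the lists, and $T'$ the non-initial entries. Then $s$ has frontier $(T,T')$, and $b$ is true on $T$ and false on $Y$. Both sides of the equation in (1) are the set of all entries.

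Conversely, let $b$ and $s$ witness (1). On the finite set $X\uplus T'=T\uplus Y$, draw an edge from each $\sigma\in T$ to $[\![s]\!](\sigma)$. The in-degree is $0$ on $X$ and $1$ on $T'$. The out-degree is $0$ on $Y$ and $1$ on $T$.

The graph is therefore a disjoint union of cycles and paths, where a path may be a single vertex. The paths match $X$ bijectively with $Y$. On each path, $b$ is false exactly at the last vertex, so each path is an execution of $\mathsf{while}\ b\ \mathsf{do}\ s$. ∎

Theorem 1 is consistent with [1]. If $S$ never mentions some variable of $V$, that variable can hold an index, and $\mathsf{Fr}(S)$ encodes $\mathsf{Vec}(S)$. For sets that use all the variables, $\mathsf{Fr}$ can be strictly coarser (Corollary 8).

## 5 Test Semantics

### 5.1 Intuition for tests

When control leaves a hole, the context knows only the current state. It can choose the next call as a function of the last answer, but it cannot remember the last question. If it receives an answer that it was expecting at some other point, it continues from that point.

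### 5.2 Formalization of $\mathsf{Test}$

**Definition (Test semantics).** A *test* is a sequence $t=((v_1,u_1),\dots,(v_k,u_k))$ of pairs of states, with $k\ge0$, in which the $v_i$ are distinct and the $u_i$ are distinct.

The *run* of a partial function $g$ on $t$ starts at position $1$. From a position $i\le k$, it moves to position $j+1$ if $g(v_i)=u_j$, and it fails if there is no such $j$. The function *passes* $t$ if the run reaches position $k+1$.

For a set $S$ of statements, $\mathsf{Test}(S)$ is the set of tests passed by some member of $S$. On sets of expressions, $\mathsf{Test}=\mathsf{Vec}$.

**Lemma 2 (Tests are contexts).** *For each test $t$ there is a context $K_t$ such that $K_t[s]$ terminates from every state if $s$ passes $t$, and from no state otherwise.*

*Proof.* Choose a state $v_{k+1}$ different from $v_1,\dots,v_k$, and let $K_t$ be

$$\mathsf{set}\ v_1;\ \mathsf{while}\ \neg(\mathsf{is}\ v_{k+1})\ \mathsf{do}\ \big([\cdot];\ \mathsf{table}(u_1\mapsto v_2,\dots,u_k\mapsto v_{k+1})\big).$$

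The state at the loop head is $v_i$ exactly when the run is at position $i$. ∎

**Lemma 3 (Contexts are tests).** *Suppose that $[\![K[s]]\!](\sigma)=\tau$, where $K$ has a statement hole. Then $s$ passes a test $t$ such that $[\![K[s']]\!](\sigma)=\tau$ for every $s'$ that passes $t$.*

*Proof.* View $K$ as a flowchart in which the hole is one node. Let $(v_1,u_1),\dots,(v_k,u_k)$ be the entry and exit states of the successive calls to $s$. A terminating deterministic execution never repeats a state at the same program point. So these pairs form a test $t$, and $s$ passes it.

The parts of the execution between calls do not depend on what fills the hole. From $\sigma$, the context first enters the hole in state $v_1$, or ends in $\tau$ if $k=0$. After leaving the hole in state $u_j$, it next enters in state $v_{j+1}$ if $j<k$, and it ends in $\tau$ if $j=k$. Hence $K[s']$ follows the run of $s'$ on $t$. ∎

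### 5.3 Properties of $\mathsf{Test}$

**Theorem 4 ($\mathsf{Test}$ is coarsest compositional).** *In $L_m$, $\mathsf{Test}$ is compositional and $\mathsf{Ag}\preceq\mathsf{Test}$. Every compositional $\mathcal A$ with $\mathsf{Ag}\preceq\mathcal A$ satisfies $\mathsf{Test}\preceq\mathcal A$.*

*Proof.* Tests of length one give $\mathsf{Ag}$.

*Minimality.* For statements, $\mathcal A(S)$ determines $\mathsf{Ag}(K_t[S])$. By Lemma 2, this set is nonempty iff $t\in\mathsf{Test}(S)$.

For guards, let $p$ be a Boolean map with domain $\{\sigma_1,\dots,\sigma_k\}$. Put

$$G=\mathsf{if}\ [\cdot]\ \mathsf{then}\ \mathsf{table}(\mathrm{id}_{p^{-1}(\mathsf{true})})\ \mathsf{else}\ \mathsf{table}(\mathrm{id}_{p^{-1}(\mathsf{false})}).$$

Then $G[b]$ is a partial identity, and it passes $((\sigma_i,\sigma_i))_{i\le k}$ iff $p\subseteq[\![b]\!]$. Since $\mathcal A(B)$ determines $\mathsf{Test}(G[B])$, it determines $\mathsf{Vec}(B)$.

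For integer expressions, suppose that $\mathcal A(E)=\mathcal A(E')$ and $p\subseteq[\![e]\!]$ for some $e\in E$ and finite $p$. The sets of guards $E==e$ and $E'==e$ have the same $\mathcal A$-denotation, and hence the same $\mathsf{Vec}$. The first contains a guard that is true on all of $\operatorname{dom}p$. So the second does too, and $p\in\mathsf{Vec}(E')$.

In particular, Theorem 1 gives $\mathsf{Test}\preceq\mathsf{Fr}$.

*Compositionality.* Unions are immediate. For a constructor, we replace one argument at a time by a set with the same denotation.

If the argument is a set of expressions, the replacement preserves its $\mathsf{Fr}$. It therefore preserves $\mathsf{Fr}$ of the result, and hence $\mathsf{Test}$ of the result.

Suppose instead that the argument is a set $S$ of statements, replaced by $S'$. A member of the result has the form $K[s]$ with $s\in S$. If it passes a test $t_0$, then $K_{t_0}[K[s]]$ terminates. Apply Lemma 3 to the context $K_{t_0}[K[\cdot]]$ to get a test passed by $s$. Some $s'\in S'$ also passes this test. Then $K_{t_0}[K[s']]$ terminates, so $K[s']$ passes $t_0$. The reverse inclusion is symmetric. ∎

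Vectors thus remain necessary for expressions. For statements, $\mathsf{Test}$ is strictly coarser than $\mathsf{Fr}$. The set of all statements $\mathsf{set}\ \sigma$ already passes every test, but adding `x := x` gives it new frontiers.

## 6 The Flag Hierarchy

A flag-free set belongs to every $L_m$. For two such sets, write $S\equiv_m S'$ if they have the same test semantics in $L_m$. By Lemmas 2 and 3, this says that no context with an $m$-valued flag distinguishes their input-output pairs. We say that a store map $g$ passes a test if $g\times\mathrm{id}$ does.

### 6.1 Layered tests

**Lemma 5 (Concatenation).** *Let $R_1,\dots,R_d$ be disjoint sets of states, and let the test $t^i$ use only states in $R_i$. Suppose that a partial function maps each $R_i$ into itself wherever it is defined. Then it passes the concatenation $t^1\cdots t^d$ iff it passes every $t^i$.*

*Proof.* From a position of $t^i$, the run can only fail, move within $t^i$, or move to the position just after $t^i$. The last case occurs exactly when the function returns the last output of $t^i$. ∎

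Let $p:D\rightharpoonup D$ be finite and injective, with a linear order on its domain. Give each $x\in\operatorname{dom}p$ a nonempty *pattern* $A(x)\subseteq[m]$. *Layer* $\mu$ is the test that lists, in increasing order of $x$, the pairs $((x,\mu),(p(x),\mu))$ with $\mu\in A(x)$. Let $t(p,A)$ be the concatenation of the $m$ layers.

**Lemma 6 (First error).** *Every extension of $p$ passes $t(p,A)$. Suppose that $g$ passes $t(p,A)$ but does not extend $p$, and let $x$ be the least point of $\operatorname{dom}p$ at which they differ. Then there is $x'>x$ with $g(x)=p(x')$ and $A(x)\subseteq A(x')$.*

*Proof.* An extension of $p$ visits the positions in order.

For the second claim, fix $\mu\in A(x)$. By Lemma 5, $g$ passes layer $\mu$. Its run on that layer proceeds in order until it reaches $x$. To continue, it needs $g(x)=p(x')$ for some $x'\neq x$ with $\mu\in A(x')$. If $x'<x$, the run moves back and returns to $x$ forever. So $x'>x$.

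Since $p$ is injective, $x'$ does not depend on $\mu$. Hence $A(x)\subseteq A(x')$. ∎

Put $r=2^m-1$, and list the nonempty subsets of $[m]$ as $A_1,\dots,A_r$ in order of non-increasing size. Then

$$A_i\subseteq A_j\ \Longrightarrow\ j\le i.\tag{2}$$

### 6.2 Visible vectors

Call a finite map $p:D\rightharpoonup D$ *$m$-visible* if any two flag-free sets with $S\equiv_m S'$ agree on whether $p$ belongs to their vector-state semantics. Write $|p|$ for the size of its domain.

**Theorem 7 (What a flag can see).**

1. *An injective $p$ is $m$-visible if and only if $|p|\le 2^m-1$.*
2. *Every $p$ with $|p|\le m$ is $m$-visible. A constant $p$ with $|p|>m$ is not.*

*Proof.* To show that $p$ is visible, it suffices to give a test that is passed by exactly the extensions of $p$. Write $\operatorname{dom}p=\{x_1<\dots<x_k\}$.

If $p$ is injective and $k\le r$, take $A(x_i)=A_i$. By (2), the point $x'$ in Lemma 6 cannot exist, so $t(p,A)$ is such a test. If $k\le m$, take the test with entries $((x_i,i),(p(x_i),i))$ and apply Lemma 5.

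For the negative claims, define the *pattern of a store $x$ in a set $X$ of states* to be $\{\mu\mid(x,\mu)\in X\}$.

Let $p$ be injective with $k\ge2^m$. Let $S$ contain the tables of the proper restrictions of $p$, and of the maps $p\circ\tau$ for transpositions $\tau$ of $\operatorname{dom}p$. No member of $S$ extends $p$.

Consider a frontier $(X,Y)$ of $p\times\mathrm{id}$. If some $x_i$ has empty pattern in $X$, then a proper restriction has this frontier. Otherwise two of the $x_i$ have the same pattern, and $p\circ\tau$ has this frontier for the $\tau$ that exchanges them. Adding the table of $p$ to $S$ therefore preserves $\mathsf{Fr}$, and hence $\mathsf{Test}$. But it adds $p$ to $\mathsf{Vec}$.

If $p$ is constant, every frontier of $p\times\mathrm{id}$ has $|X|=|Y|\le m$. For $k>m$, some $x_i$ has empty pattern, so the proper restrictions alone give a counterexample. ∎

**Corollary 8 (Strict hierarchy).** *Fix $N\ge2$ stores, and let $\mathit{Swap}_N$ consist of flag-free statements for their transpositions. Then*

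$$\mathit{Swap}_N\equiv_m\mathit{Swap}_N\cup\{x:=x\}\iff N>2^m .$$

*Each $\equiv_{m+1}$ strictly refines $\equiv_m$, and the intersection of all the $\equiv_m$ is equality of vector-state semantics.*

*Proof.* Suppose that $N>2^m$. In any set $X$ of states, two of the $N$ stores have the same pattern. Their transposition maps $X$ onto $X$. So the two sets even have the same frontiers.

If $N\le2^m$, the identity on $N-1$ of the stores is $m$-visible, and no transposition extends it.

Tests of $L_m$ are tests of $L_{m+1}$, so the relations refine one another. The example with $N=2^m+1$ shows strictness. The claim about the intersection follows from Theorem 7(2) and $\mathsf{Test}\preceq\mathsf{Vec}$. ∎

### 6.3 The size of a denotation

Fix a set $\Omega$ of $n$ stores and identify it with $[n]$. An *$n$-state statement* is a flag-free statement whose store map has its domain and range inside $\Omega$. It is *reversible* if that map is injective.

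The *height* $h(n,m)$ is the largest $h$ for which there is a chain

$$\mathsf{Test}(S_0)\subsetneq\dots\subsetneq\mathsf{Test}(S_h)$$

in $L_m$, with each $S_i$ a set of $n$-state statements. Define $h_{\rm rev}(n,m)$ in the same way for reversible statements.

The height bounds how often such a denotation can grow during a fixed-point computation. By greedy selection, every set of $n$-state statements also has an $\equiv_m$-equivalent subset with at most $h(n,m)$ members.

A *decreasing subsequence* of a partial injection $p$ on $[n]$ is a list $x_1<\dots<x_j$ in $\operatorname{dom}p$ with $p(x_1)>\dots>p(x_j)$. Let $I(n,r)$ be the number of partial injections on $[n]$ with no decreasing subsequence of length $r+1$.

**Theorem 9 (Exact height).** *For all $n,m\ge1$,*

$$h_{\rm rev}(n,m)=I(n,\,2^m-1).$$

*Moreover, $h(n,1)=h_{\rm rev}(n,1)=\binom{2n}{n}$.*

*Proof sketch.* A partial injection counted by $I(n,2^m-1)$ splits into $2^m-1$ increasing pieces. Giving each piece its own pattern yields a test that no lexicographically smaller map passes. Conversely, each frontier is detected by a product of $2^m-1$ minors, and these products span a space of dimension at most $I(n,2^m-1)$. The full proof is in Appendix A.1. ∎

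For example, $h_{\rm rev}(4,m)$ is $70$, $208$ and $209$ for $m=1,2,3$.

Theorem 9 also shows that frontiers are optimal when there is no spare storage. Consider any compositional refinement of $\mathsf{Ag}$ whose denotations are sets of facts and which maps unions to unions. By Theorem 4, it needs at least $\binom{2n}{n}$ facts for $n$-state statements. This is exactly the number of possible frontiers. The vector-state semantics uses $(n+1)^n$ facts.

Let $c(n,m)$ be the number of $\equiv_m$-classes of sets of $n$-state statements. By Theorem 4, every compositional refinement of $\mathsf{Ag}$ needs $\log_2c(n,m)$ bits to name their denotations, and $\mathsf{Test}$ attains this bound up to rounding.

**Theorem 10 (Storage trade-off).** *As $n\to\infty$, uniformly in $m\ge1$, both $\log_2h(n,m)$ and $\log_2\log_2c(n,m)$ equal*

$$(1+o(1))\;n\cdot\min(2m,\ \log_2n).$$

*The same holds when only reversible statements are allowed.*

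The proof is in Appendix A.2. Together with Theorem 7 and its counterexamples, it gives three thresholds for sets of $n$-state statements.

| Flag values | What happens |
|---|---|
| $m\approx\frac12\log_2n$ | The exponent in Theorem 10 reaches that of $\mathsf{Vec}$, to first order. |
| $m=\lceil\log_2(n+1)\rceil$ | $\equiv_m$ first coincides with equality of $\mathsf{Vec}$ on reversible statements. |
| $m=n$ | $\equiv_m$ first coincides with equality of $\mathsf{Vec}$ on all statements. |

### 6.4 Divergence

The divergence-aware semantics $\mathsf{Ag}^{\uparrow}$ of [1] also records the states on which some member of the set diverges. Observing divergence does not change the trade-off.

**Proposition 11.** *In $L_m$ there is a compositional refinement of $\mathsf{Ag}^{\uparrow}$ that takes at most $2^{\min(2\cdot4^{mn},\,(n+1)^n)}$ values on sets of $n$-state statements. Every compositional refinement of $\mathsf{Ag}^{\uparrow}$ takes at least $c(n,m)$ values on them.*

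The proof, in Appendix A.3, pairs frontiers with ordinary loop invariants.

## 7 Compositional Hoare-style Rules

Write $C:R$ for the judgment $\mathsf{Fr}(C)\subseteq R$. For guards, we present $R$ as a set of split pairs. The proof of Theorem 1 gives a monotone operation $F_\alpha$ for each constructor $\alpha$, and hence an inference rule. The rule for loops is

$$\frac{B:R_B\qquad S:R_S}{\mathsf{while}\ B\ \mathsf{do}\ S\ :\ \{(X,Y)\mid\exists T,T'.\ (T,Y)\in R_B\ \wedge\ (T,T')\in R_S\ \wedge\ X\uplus T'=T\uplus Y\}}.$$

A *certificate* for a regular tree grammar assigns a set $R_N$ to each nonterminal $N$. It must satisfy $F_\alpha(R_{N_1},\dots,R_{N_k})\subseteq R_N$ for every production $N::=\alpha(N_1,\dots,N_k)$.

**Corollary 12 (Soundness and relative completeness).** *Let $N$ be a statement nonterminal of a grammar over $L_m$, and let $P,Q\subseteq\Sigma$. Every $s\in L(N)$ satisfies the partial-correctness triple $\{P\}\,s\,\{Q\}$ iff there is a certificate in which $\sigma\in P$ and $(\{\sigma\},\{\tau\})\in R_N$ imply $\tau\in Q$. The certificate can be chosen definable in first-order arithmetic.*

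*Proof.* For any certificate, induction on terms and monotonicity give $\mathsf{Fr}(L(N))\subseteq R_N$. This proves soundness.

Conversely, the sets $\mathsf{Fr}(L(N'))$, for all nonterminals $N'$, form a certificate by Theorem 1. They are recursively enumerable, and hence arithmetically definable. ∎

Every grammar in the language of [1] has finitely many variables, so the corollary applies to it with $m=1$.

## 8 Related Work

*Sets of programs.* The framework of §3 and the vector-state semantics are due to Kim et al. [1], who build on unrealizability logic [2, 3]. They already give relatively complete While rules, using concatenated traces. Corollary 12 differs in needing only unordered sets of states. Their minimality theorem corresponds to the limit of our hierarchy. We know of no earlier treatment of its finite levels.

*Two-way automata.* The closest technical precedent is Kapoutsis [4]. He replaces crossing sequences by frontiers and proves that $\binom{2n}{n+1}$ is the exact cost of converting two-way to one-way nondeterministic automata. The path-and-cycle argument in Theorem 1 is his idea, and the case $m=1$ of Theorem 9 is the counterpart of his bound. Our additions are the characterization of the coarsest semantics and the dependence on $m$, including the threshold $2^m$ and the exact formula. Madhusudan [5] uses two-way tree automata to synthesize finite-state programs.

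*Invariants and hyperproperties.* The invariants in Appendix A.3 follow Vardi's construction for two-way automata [6]. They also underlie the realizability logic of Meyer, Tepe and Wolff [7]. Naumann and Ngo [8] and Hyper Hoare Logic [9] reason about sets of sets of states, but for a single program.

*Algebraic combinatorics.* Bounding a triangular family by the dimension of a space of determinants goes back to Lovász [10]. The dimension bound in Appendix A.1 is an instance of the straightening argument that Baik and Rains [11, §8] use to index invariants by permutations without long monotone subsequences. We include a direct proof. The product construction in Appendix A.2 is a standard device from the study of Sperner capacity [12].

## 9 Conclusion

Whether a compositional semantics must match inputs with outputs depends on what the context can remember. With fixed variables, unordered frontiers suffice for statements. A flag of $b$ bits exposes injective vectors of length up to $2^{2^b}-1$, and the vector-state semantics is the limit as the flag grows.

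Two questions remain open. For non-reversible statements and $m\ge2$, we determine the height only to first order in the exponent. With divergence, we determine the size of the coarsest semantics to the same accuracy, but give no explicit description of it.

## A Proofs

Put $r=2^m-1$. Encode a partial map $g$ on $[n]$ as the word $g(1)\cdots g(n)$, writing $0$ where it is undefined, and order these words lexicographically. Call a partial injection *good* if it has no decreasing subsequence of length $r+1$.

Both proofs of upper bounds use the following observation. Take a chain with $h$ strict inclusions, and choose $s_i\in S_i$ that passes a test outside $\mathsf{Test}(S_{i-1})$. Then $\mathsf{Test}(\{s_1,\dots,s_i\})$ grows at every step. Since $\mathsf{Test}\preceq\mathsf{Fr}$, we obtain:

$$\text{each }s_i\text{ has a frontier }(X^i,Y^i)\text{, with }X^i,Y^i\subseteq[n]\times[m]\text{, that no earlier }s_j\text{ has.}\tag{3}$$

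### A.1 Exact Height (Theorem 9)

**Lemma 13.** *Every good $p$ passes a test $t_p$, with states in $[n]\times[m]$, that no lexicographically smaller partial map on $[n]$ passes.*

*Proof.* For $x\in\operatorname{dom}p$, let $\kappa(x)\in[r]$ be the length of the longest decreasing subsequence of $p$ that ends at $x$. Put $A(x)=A_{\kappa(x)}$ and $t_p=t(p,A)$, using the usual order on $[n]$.

Suppose that $g\ne p$ passes $t_p$, and let $x$ be the first place where their words differ. If $x\notin\operatorname{dom}p$, then $g(x)>0$ and $g$ is larger.

Otherwise, Lemma 6 gives $x'>x$ with $g(x)=p(x')$ and $A_{\kappa(x)}\subseteq A_{\kappa(x')}$. By (2), $\kappa(x')\le\kappa(x)$. If $p(x')<p(x)$, we could extend a longest decreasing subsequence ending at $x$ and get $\kappa(x')>\kappa(x)$. So $g(x)=p(x')>p(x)$, and again $g$ is larger. ∎

*Lower bound.* Start from the empty set, and add tables for the good maps in increasing order. By Lemma 13, each one adds a new test. So $h_{\rm rev}(n,m)\ge I(n,r)$.

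*Upper bound.* For $X\subseteq[n]\times[m]$ and nonempty $A\subseteq[m]$, let $X_A$ be the set of stores whose pattern in $X$ is exactly $A$. These $r$ sets are pairwise disjoint.

Let $p$ be a partial injection. Then $(X,Y)$ is a frontier of $p\times\mathrm{id}$ iff $p$ maps $X_A$ bijectively onto $Y_A$ for every $A$. The "if" direction holds because $X=\bigcup_AX_A\times A$, and likewise for $Y$. For "only if", injectivity shows that a store $x$ with nonempty pattern in $X$ has the same pattern as $p(x)$ has in $Y$. Every store with nonempty pattern in $Y$ is such a $p(x)$.

Let $W=(w_{xy})$ be an $n\times n$ matrix of indeterminates. Define

$$\Phi_{X,Y}=\prod_{\emptyset\ne A\subseteq[m]}\det W[X_A,Y_A].$$

Here an empty determinant is $1$, and $\Phi_{X,Y}=0$ if some submatrix is not square. Let $M_p$ be the $0/1$ matrix of $p$. A square submatrix of $M_p$ is nonsingular iff it is a permutation matrix. Therefore

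$$\Phi_{X,Y}(M_p)\ne0\iff(X,Y)\text{ is a frontier of }p\times\mathrm{id}.$$

Now take a chain of sets of reversible statements, and let $p_j$ be the store map of $s_j$. By (3), the matrix $(\Phi_{X^i,Y^i}(M_{p_j}))_{i,j}$ is triangular with nonzero diagonal. Hence $h\le\dim U$, where $U$ is the rational span of all the $\Phi_{X,Y}$.

**Lemma 14.** $\dim U\le I(n,r)$.

*Proof.* The minors in $\Phi_{X,Y}$ use disjoint rows and disjoint columns. So every $\Phi\in U$ is a combination of monomials $w^q=\prod_{x\in\operatorname{dom}q}w_{x,q(x)}$, for partial injections $q$. Write $[q]\Phi$ for the coefficient of $w^q$.

Suppose that $q$ is decreasing on a set $J\subseteq\operatorname{dom}q$ with $|J|=r+1$. We claim that

$$\sum_{\pi\in\operatorname{Sym}(J)}[q\circ\pi]\,\Phi=0\qquad\text{for all }\Phi\in U.\tag{4}$$

By linearity, assume that $\Phi=\Phi_{X,Y}$. If some element of $J$ lies in no $X_A$, then every term is zero.

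Otherwise, by pigeonhole, two elements of $J$ lie in the same $X_A$. Let $\tau$ exchange them. Exchanging the corresponding rows of $W$ negates one factor of $\Phi$ and leaves the others unchanged. So $[q\circ\pi\circ\tau]\Phi=-[q\circ\pi]\Phi$, and the terms of (4) cancel in pairs.

Because $q$ is decreasing on $J$, each $q\circ\pi$ with $\pi\ne\mathrm{id}$ is lexicographically smaller than $q$. By (4), for any nonzero $\Phi\in U$, the least $q$ with $[q]\Phi\ne0$ must therefore be good. So the linear map that sends $\Phi$ to its coefficients at good maps is injective. ∎

This proves $h_{\rm rev}(n,m)=I(n,r)$.

For $m=1$, the good maps are the increasing ones. There is one for each pair of equally large subsets of $[n]$, so $I(n,1)=\sum_k\binom nk^2=\binom{2n}n$. This is also the number of possible frontiers. Hence (3) gives $h(n,1)\le\binom{2n}n$ without reversibility. ∎

### A.2 Storage Trade-off (Theorem 10)

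*Upper bounds.* There are $4^{mn}$ pairs of subsets of $[n]\times[m]$, and there are $(n+1)^n$ partial maps on $[n]$. Let $F$ be the smaller of these numbers.

By (3), $h(n,m)\le F$. The class of a set is determined by its frontiers, and also by its store maps, so $c(n,m)\le2^F$. Finally, $\log_2F=n\min(2m,\log_2(n+1))$.

**Lemma 15.** *For all $n,r\ge1$, $I(n,r)\ge(r+1)^{2n}/(n+1)^{r^2}$.*

*Proof.* Let $u_r(k)$ be the number of permutations of $[k]$ with no decreasing subsequence of length $r+1$. For a partition $\lambda$ of $k$ with at most $r$ rows, let $f_\lambda$ count its standard tableaux. Let $d_\lambda$ count its semistandard tableaux with entries in $[r]$. The Robinson–Schensted–Knuth correspondence [13, 14] gives

$$\sum_\lambda f_\lambda^2=u_r(k),\qquad\sum_\lambda f_\lambda d_\lambda=r^k,\qquad\sum_\lambda d_\lambda^2=\binom{k+r^2-1}{k}\le(k+1)^{r^2-1}.$$

By Cauchy–Schwarz, $u_r(k)\ge r^{2k}/(n+1)^{r^2-1}$ for $k\le n$.

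Now $I(n,r)=\sum_k\binom nk^2u_r(k)$. A second use of Cauchy–Schwarz gives $\sum_k\binom nk^2r^{2k}\ge(r+1)^{2n}/(n+1)$, and the lemma follows. ∎

*Lower bounds.* We construct $M$ reversible statements, each passing a test that none of the others passes. Distinct subsets of such a family are inequivalent, so $h_{\rm rev}(n,m)\ge M$ and $c(n,m)\ge2^M$.

Put

$$d=\lceil\log_2n\rceil,\qquad\ell=\lfloor n/d\rfloor,\qquad m'=\min\big(m,\ \lfloor\tfrac12\log_2\ell-\log_2\log_2\ell\rfloor\big).$$

For large $n$ we have $m'\ge1$ and $4^{m'}\le\ell/(\log_2\ell)^2$. Let $H=I(\ell,2^{m'}-1)$. By Lemma 15,

$$\log_2H\ \ge\ 2m'\ell-4^{m'}\log_2(\ell+1)\ =\ (1-o(1))\,2m'\ell .$$

Apply Lemma 13 with parameters $\ell$ and $m'$. It gives partial injections $p_1<\dots<p_H$ on $[\ell]$ and tests $t_1,\dots,t_H$. Each $p_i$ passes $t_i$, and $p_j$ passes $t_i$ only if $j\ge i$.

Choose $d$ disjoint blocks of size $\ell$ in $[n]$. For a word $a\in[H]^d$, let $p_a$ act as a copy of $p_{a_i}$ on block $i$, and leave it undefined outside the blocks. Let $t_a$ be the concatenation of the corresponding copies of the tests $t_{a_i}$.

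By Lemma 5, $p_a$ passes $t_a$, and $p_{a'}$ passes $t_a$ only if $a'_i\ge a_i$ for every $i$. If $a$ and $a'$ have the same coordinate sum, this forces $a'=a$.

There are at most $dH$ possible sums, so some sum is shared by $M\ge H^{d-1}/d$ words. Thus

$$\log_2M\ \ge\ (d-1)\log_2H-\log_2d\ \ge\ (1-o(1))\,2m'n .$$

Since $\log_2\ell\sim\log_2n$, we have $2m'\ge(1-o(1))\min(2m,\log_2n)$. All the error terms are bounded independently of $m$. ∎

### A.3 Divergence (Proposition 11)

Let $\mathsf{Inv}(S)$ be the set of pairs $(P,Q)$ of arbitrary subsets of $\Sigma$ such that some $s\in S$ satisfies the partial-correctness triple $\{P\}\,s\,\{Q\}$. Assign $(\mathsf{Fr}(S),\mathsf{Inv}(S))$ to a set $S$ of statements. Assign to a set of expressions the set of functions that its members denote.

Some $s\in S$ diverges on $\sigma$ iff $(\{\sigma\},\emptyset)\in\mathsf{Inv}(S)$. So this semantics refines $\mathsf{Ag}^\uparrow$.

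Compositionality for expressions, assignments and unions is immediate, and Theorem 1 handles the first component. For the second component, identify a guard with the set of states where it is true.

- $\mathsf{Inv}(S_1;S_2)$ is the relational composite of $\mathsf{Inv}(S_1)$ and $\mathsf{Inv}(S_2)$.
- $(P,Q)\in\mathsf{Inv}(\mathsf{if}\ B\ \mathsf{then}\ S_1\ \mathsf{else}\ S_2)$ iff some $b\in B$ has $(P\cap b,Q)\in\mathsf{Inv}(S_1)$ and $(P\setminus b,Q)\in\mathsf{Inv}(S_2)$.
- $(P,Q)\in\mathsf{Inv}(\mathsf{while}\ B\ \mathsf{do}\ S)$ iff some $b\in B$ and some $J\supseteq P$ have $(J\cap b,J)\in\mathsf{Inv}(S)$ and $J\setminus b\subseteq Q$.

The "if" directions are Hoare's rules. For "only if", use the image of $P$ as the intermediate assertion of a sequence. For a loop, let $J$ be the set of states that reach the loop head from $P$.

For a set of $n$-state statements, membership of $(P,Q)$ in $\mathsf{Inv}(S)$ depends only on the intersections of $P$ and $Q$ with $\Omega\times[m]$. So each of the two components takes at most $2^{4^{mn}}$ values. Both are also determined by the set of store maps of $S$, which gives the bound $2^{(n+1)^n}$.

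The lower bound follows from $\mathsf{Ag}\preceq\mathsf{Ag}^\uparrow$ and Theorem 4. ∎
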